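# Two Constraints Halve the Exponent: Minimax Sample Complexity of Stagewise Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Reinforcement Learning (RL) methods often combine a policy constraint, which uses the behavior policy, with a value constraint enforced at dataset states. We determine what this combination is worth in the worst case. The setting is a horizon-$H$ problem with single-step data and a finite, well-specified model class. The learner must compete with every policy whose state-action marginals are at most $C$ times those of the data. As in dynamic programming, each step is trained without the data of earlier steps, although a short message may pass between steps at deployment.

Fix the horizon and the accuracy, and let $C\to\infty$, with the log-size of the class and the number of message symbols suitably polylogarithmic in $C$. A learner that supplements the model likelihood with the behavior policy alone needs $C^{H+o(1)}$ samples. So does a learner that supplements it with the distribution of dataset states alone. With both, $C^{\lceil H/2\rceil+o(1)}$ samples suffice, and no stagewise learner does better. If each step may also use the preceding $L-1$ steps of data, the three exponents are exactly $H$, $\lceil H/L\rceil$ and $\lceil H/(L+1)\rceil$.

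## 1 Introduction

An agent trained on a fixed dataset never finds out which of its predictions were wrong. Policy optimization is drawn to the most optimistic of these errors, and Bellman updates then spread them to other states. Two remedies are common. A *policy constraint* keeps the agent close to the behavior policy that produced the data [2, 3]. A *value constraint* lowers the estimated value of the doubtful actions that the agent would take at dataset states [4].

Fakoor et al. [1] argued that these remedies are complementary. Their algorithm, CDC, imposes both, and its total benchmark score falls by more than half when either is removed. They left open whether other pairs of regularizers could do better.

The best general theory does not explain their observation. It obtains polynomial sample complexity from pessimism alone, by solving a max-min problem that couples all time steps [5, 6]. CDC and its relatives instead work through local updates, which pass information from later steps to earlier ones.

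This paper asks whether two constraints are provably better than one for local learners, and how good the best combination can be. Any policy constraint can be rewritten as a value penalty, so the question cannot be settled by the form of an objective. We instead classify learners by the information they use. The minimax sample complexity is then $C^{G+o(1)}$, with the following exponents $G$.

| Information besides the model likelihood | Stagewise ($L=1$) | Window $L$ |
|---|---|---|
| Behavior policy | $H$ | $H$ |
| Distribution of dataset states | $H$ | $\lceil H/L\rceil$ |
| Both | $\lceil H/2\rceil$ | $\lceil H/(L+1)\rceil$ |
| Both, and the raw transitions | $\lceil H/2\rceil$ | $\lceil H/(L+1)\rceil$ |

**Table 1: Exact exponents.** The learners are defined in Section 2.1. The limit is that of Corollary 1, with fixed horizon and accuracy and $C\to\infty$.

Every entry has an explicit algorithm and a matching information-theoretic lower bound. For stagewise learners the two constraints together take essentially a square root of the sample complexity, and no other regularizer improves the exponent further.

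## 2 Background

Consider an MDP with steps $h=1,\dots,H$ and finite, arbitrarily large state and action sets, which may depend on $h$. At step $h$, a finitely supported kernel $P_h(\cdot\mid s,a)$ generates a reward $r\in[0,1]$ and a next state $s'$. The initial distribution is unknown. The expected total reward of a policy $\pi$ is $J(\pi)$. The learner is given classes $\mathcal P_h\ni P_h$ with $\log|\mathcal P_h|\le\kappa$.

Let $\mu_h(s)$ and $\mu_h(s,a)$ be the marginals of a Markov behavior policy $\pi_b$. The dataset $\mathcal D_h$ contains $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu_h$. Datasets of different steps are independent.

A Markov policy $\pi$ with marginals $d_h$ is **$C$-covered** if $d_h(s,a)\le C\mu_h(s,a)$ for all $h,s,a$. A learner is **$\varepsilon$-accurate** if, on every instance, its output satisfies
$$\mathbb E\,J(\hat\pi)\ge J(\pi)-\varepsilon\qquad\text{for every $C$-covered }\pi .$$
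The learner knows $C\ge1$ and $\varepsilon$.

### 2.1 Local Learners

Each step $t$ offers three sources of information:

- The **likelihood** $\mathcal L_t(P')=\prod_i P'(r_i,s_i'\mid s_i,a_i)$, as a function on $\mathcal P_t$. It determines maximum likelihood models, Bayesian posteriors and likelihood confidence sets.
- The **behavior policy** at step $t$.
- The **state distribution** $\mu_t(s)$.

A **policy-only** learner uses the first two sources. A **value-only** learner uses the first and the third. A **doubly constrained** learner uses all three. A **fully informed** learner also sees $\mathcal D_t$ itself.

Our lower bounds give the learner exact access to its sources. Our algorithms need only $n$ held-out states from $\mu_t$, and they can use a clone of $\pi_b$.

A learner produces one *module* per step. It is **$L$-local** if module $h$ depends only on a shared random seed and on the permitted sources at steps $t\ge h-L+1$. Here $L\ge1$.

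At deployment, module $h$ chooses an action from the state-action history and an incoming message. After seeing $s_{h+1}$, it sends module $h+1$ one of $M$ symbols. The case $M=1$ means that there are no messages. The seed includes all randomness used by the policy at deployment.

CDC and CQL [4], run with fixed hyperparameters and separate networks for each step, are fully informed $1$-local learners: their step-$h$ networks are trained from $\mathcal D_h$ and the step-$(h+1)$ networks. Larger windows allow penalties to be evaluated on model rollouts that start at dataset states and last up to $L-1$ transitions.

## 3 Methods

In this section and in Appendix A.1–A.2, we divide all rewards by $H$, so that returns lie in $[0,1]$. The accuracy $\varepsilon$ remains in the original units. We split the horizon into $G$ consecutive *segments* and set
$$\delta=\frac{\varepsilon}{11H^2},\qquad \iota=\kappa+\log\frac{H^2}{\delta},\qquad B=\frac{67C}{\delta^2},\qquad \zeta=\frac{\delta^2}{2B^{G}},$$
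$$\alpha_g=\zeta B^{\,G+1-g},\qquad \Lambda_g=\frac{\delta^2}{33\,C\,\alpha_{g+1}} .$$

Let $D(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2\in[0,1]$ be the squared Hellinger distance. Let $\hat P_t$ maximize $\mathcal L_t$, and define the plausible models
$$\mathcal V_t=\{P'\in\mathcal P_t:\ \mathcal L_t(P')\ge e^{-\iota}\mathcal L_t(\hat P_t)\}.$$
Let $\hat\pi_b$ be either $\pi_b$ itself or its maximum likelihood estimate over per-step classes of log-size at most $\kappa$ that contain it.

### 3.1 Value Regularization

One design principle in [1] is to penalize only those errors that the policy could exploit. We implement it by measuring how exposed a plan is to each plausible model error.

Consider segment $g$, with steps $p,\dots,q$. A *scenario* is a pair $z=(t,P')$ with $t\ge p$ and $P'\in\mathcal V_t$. The next segment supplies a value function $V_{g+1}$ and, for scenarios with $t>q$, an *exposure* $R^z_{g+1}(s)\in[0,1]$. We start from $V_{G+1}=0$. For $p\le h\le q$, define
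$$c_h^z(s,a)=\begin{cases} D\big(P'(\cdot\mid s,a),\hat P_h(\cdot\mid s,a)\big)& h=t,\\ \mathbb E_{\hat P_q}\big[R^z_{g+1}(s')\mid s,a\big]& h=q<t,\\ 0&\text{otherwise.}\end{cases}$$
Each scenario incurs cost at only one step of the segment. For a distribution $\lambda$ over scenarios, let $c_h^\lambda=\sum_z\lambda_zc_h^z$. We subtract $\Lambda_gc_h^\lambda$ from the reward, and we learn $\lambda$ from dataset states.

### 3.2 Policy Regularization

At the last step of a segment, the agent must use a *best-of-$N$* rule. It draws $N$ actions from $\hat\pi_b(\cdot\mid s)$ and plays the one with the largest
$$Q(s,a)=\mathbb E_{\hat P_q}[\,r+V_{g+1}(s')\mid s,a\,].$$

**Lemma 1.** *Let $Q$ take values in $[0,1]$, and let $\beta_N$ be the law of the best of $N$ independent draws from $\beta$. Then $\beta_N\le N\beta$. Moreover, every sub-probability measure $\nu\le\ell\beta$ satisfies*
$$\textstyle\sum_a\beta_N(a)Q(a)\ \ge\ \sum_a\nu(a)Q(a)-\ell/(2N).$$

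The value constraint chooses $N$ separately at each state, from the powers of two up to $2C/\delta^2$. This choice is the only message that the algorithm sends.

**Remark 1 (Why the constraints cooperate).** Suppose a covered policy visits a state $\rho$ times as often as the data. Its action ratio there is at most $C/\rho$, so $N$ of order $C/\rho$ suffices to match it. Arriving at the state inflates exposure by $\rho$, and acting inflates it by $N$. The product is of order $C$. The policy-constrained step therefore shares one factor of $C$ with the value-constrained steps before it. The algorithm never estimates $\rho$.

### 3.3 Algorithm

For given $\lambda$, the **$\lambda$-plan** is an optimal Markov solution of the following problem in the fitted model on steps $p,\dots,q$:

- Step $h$ pays $r-\Lambda_gc^\lambda_h(s,a)$, and the terminal payoff is $V_{g+1}(s_{q+1})$.
- Before step $q$, any action may be chosen. At step $q$, the plan chooses $N$ and plays best-of-$N$.
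- Before acting at any step, the plan may *quit*, after which it receives no payoff and incurs no cost.

Ordinary dynamic programming solves this problem. Starting from $s$ at step $p$, let $V^\lambda(s)$ be the plan's expected unpenalized payoff. Let $R^{\lambda,z}(s)\in[0,1]$ be its expected total cost in scenario $z$.

> **Algorithm 1: Doubly constrained local planning**
>
> Use segments of length $L+1$; the last may be shorter. For $g=G,\dots,1$:
>
> 1. Set $w_1(z)=1$ for every scenario. Take held-out states $x_1,\dots,x_n\sim\mu_p$.
> 2. For $i=1,\dots,n$, let $\lambda_i\propto w_i$, compute the $\lambda_i$-plan, and set $w_{i+1}(z)=w_i(z)\big(1+R^{\lambda_i,z}(x_i)\big)$.
> 3. Set $V_g=\frac1n\sum_iV^{\lambda_i}$ and $R_g^z=\frac1n\sum_iR^{\lambda_i,z}$.
>
> For each segment, independently select one of its $n$ plans uniformly at random. Follow these plans, acting arbitrarily wherever they would quit (with $N=1$ at step $q$).

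The algorithm is $L$-local. Modules $p,\dots,q-1$ may use all sources from step $p$ onward. Module $q-1$ computes $N$ from $s_q$ and sends it. Module $q$ needs only $N$, $Q$ and $\hat\pi_b$. If $p=q$, module $q$ computes $N$ itself.

There are two reduced versions, neither of which sends messages.

- The **value-only version** uses segments of length $L$ and allows any action at step $q$.
- The **policy-only version** uses segments of length one and always plays best-of-$\lceil C/\delta^2\rceil$. It has no penalty, no quitting and no held-out states.

**Theorem 1.** *Let $\varepsilon\in(0,1]$. Set $G=\lceil H/(L+1)\rceil$ for Algorithm 1, $G=\lceil H/L\rceil$ for its value-only version, and $G=H$ for its policy-only version. In the setting of Section 2, each is $\varepsilon$-accurate whenever*
$$n\ \ge\ \frac{12\,\iota}{\delta^2}\Big(\frac{67\,C}{\delta^2}\Big)^{G}.$$
*Algorithm 1 uses at most $\log_2(4C/\delta^2)$ message symbols.*

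The lower bounds hold in the range
$$\varepsilon\le\tfrac18,\qquad C\ge512H^2M^2,\qquad \kappa\ge33H^4\log^2C. \tag{1}$$
Write
$$\underline n(G)=\frac14\Big(\frac{C}{128H^2M^2}\Big)^G .$$

**Theorem 2.** *Under (1), no fully informed $L$-local learner with $M$ message symbols is $\varepsilon$-accurate when $n\le\underline n(\lceil H/(L+1)\rceil)$.*

This theorem allows arbitrary objectives, regularizers and amounts of computation. The next one shows that each source of information is needed to attain its exponent in general.

**Theorem 3.** *Assume (1), and consider $L$-local learners with $M$ message symbols.*

*(a) No value-only learner is $\varepsilon$-accurate when $n\le\underline n(\lceil H/L\rceil)$.*

*(b) No policy-only learner is $\varepsilon$-accurate when $n\le\underline n(H)$.*

**Corollary 1.** *Fix $H$, $L$ and $\varepsilon\le1/8$. Let $C\to\infty$ with*
$$\log_2(4C/\delta^2)\le M\le C^{o(1)},\qquad 33H^4\log^2C\le\kappa\le C^{o(1)}.$$
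*For each type of $L$-local learner, the smallest $n$ that permits $\varepsilon$-accuracy is $C^{G+o(1)}$, with $G$ as in Table 1.*

The corollary follows by taking logarithms in Theorems 1–3. In particular, an exponent that stays bounded as the horizon grows requires a window of length $\Omega(H)$.

**Remark 2 (When messages are unnecessary).** Suppose coverage is specified in factored form, as $\pi(a\mid s)\le C_h\pi_b(a\mid s)$ and $d_h(s)\le(C/C_h)\mu_h(s)$ for known $C_h\in[1,C]$. The proof of Theorem 1 then works with the fixed choice $N=\lceil C_q/\delta\rceil$. All our hard instances have this form. The worst case over such factorizations therefore gives Table 1 with $M=1$.

## 4 Related Work

Global pessimism needs a number of samples linear in $C$ for finite model classes [5]. Related guarantees hold for Bellman-complete value classes [6, 7]. Stagewise pointwise pessimism is efficient in tabular and linear problems [8, 9], where the number of states or the dimension controls the bonuses. The factor $C^H$ is familiar from importance sampling with per-step action ratios bounded by $C$; see the survey [12].

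The closest comparisons of local and global pessimism are those of Zanette et al. [10], for linear models, and Tran et al. [11], who show that pointwise bonuses can give vacuous bounds in sparse MDPs. Those comparisons concern particular methods. Table 1 gives minimax exponents over all learners with the stated information, and it separates each constraint from their combination.

The lower bounds of [13, 14, 15] apply to unrestricted learners and exploit weak representation assumptions. Our instances have a small, well-specified model class, so their difficulty comes from which information is available at each step. Theorem 3(a) echoes the observation of Robins and Ritov [23] that likelihood-based inference can lose by ignoring propensities.

Several of our tools are borrowed. Penalized model rollouts come from [16, 17], and the quitting device from [18]. Best-of-$N$ backups are due to [3], and coverage-based analyses of best-of-$N$ appear in [19]. Controlling errors only where a predictor will be used is the theme of [20]. We also use multiplicative weights [21], standard likelihood concentration [22], and the information bound for random access codes [24].

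## 5 Discussion

For local learners, the complementarity observed in [1] has an exact worst-case counterpart. Adding the behavior policy to a value-only learner improves the exponent by exactly as much as one more step of window. For stagewise learners this halves the exponent, up to rounding.

The result has limits. Algorithm 1 is model-based and enumerates the plausible models, and we do not show that CDC itself attains its bound. The value penalty of CDC reads the logged actions, so it falls under Theorem 2 rather than Theorem 3(a). Networks shared across time steps need not be local. The upper and lower bounds differ by a factor of at most $\kappa\cdot\mathrm{poly}(H,M,1/\varepsilon)^G$, so they identify the exponent only for large $C$. Finally, with neither messages nor factored coverage, we place the fully informed exponent only between $\lceil H/(L+1)\rceil$ and $\lceil H/L\rceil$.

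## Appendix A: Proofs and Additional Theory

We use two elementary inequalities. For distributions $P,P'$ and a function $f$ with values in $[0,1]$,
$$\mathbb E_{P'}f\le2\,\mathbb E_Pf+4D(P,P'),\qquad |\mathbb E_{P'}f-\mathbb E_Pf|\le\sqrt{2D(P,P')}. \tag{2}$$
The first follows from $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$. The second follows by applying Cauchy–Schwarz to the total variation distance.

### A.1 Proof of Lemma 1

The selected action is one of the $N$ draws, so $\beta_N\le N\beta$.

Fix $\tau\in[0,1]$ and let $x=\beta(Q>\tau)$. Then $\beta_N(Q>\tau)=1-(1-x)^N$. Since $\nu(Q>\tau)\le\min(1,\ell x)$,
$$\nu(Q>\tau)-\beta_N(Q>\tau)\le\nu(Q>\tau)(1-x)^N\le\ell xe^{-Nx}\le\frac{\ell}{2N}.$$
Integrating over $\tau$ proves the claim. ∎

### A.2 Proof of Theorem 1

The hypothesis on $n$ says that $6\iota/n\le\zeta$. The parameter choices give
$$\zeta\le\alpha_{g+1},\qquad \sqrt{2\alpha_1}=\delta,\qquad \sqrt{2C\zeta}\le\delta,\qquad 8C\zeta\le\delta .$$
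We treat Algorithm 1 first and the reduced versions at the end.

**Step 1: estimation.** With probability at least $1-3\delta$, for every $t$ and every $P'\in\mathcal V_t$,
$$P_t\in\mathcal V_t,\qquad \mathbb E_{\mu_t}D(P',\hat P_t)\le\zeta,\qquad \mathbb E_{\mu_t}D(\pi_b,\hat\pi_b)\le\zeta. \tag{3}$$

To see this, fix $P'\in\mathcal P_t$ and let $X=\mathcal L_t(P')/\mathcal L_t(P_t)$. Since $\mathbb EX\le1$, we have $\Pr(X>e^\iota)\le e^{-\iota}$. A union bound gives the first assertion.

Next, $\mathbb E\sqrt X=(1-\mathbb E_{\mu_t}D(P',P_t))^n$, and $P'\in\mathcal V_t$ requires $\sqrt X\ge e^{-\iota/2}$. So a model with $\mathbb E_{\mu_t}D(P',P_t)>3\iota/(2n)$ belongs to $\mathcal V_t$ with probability at most $e^{-\iota}$. Outside these events, the inequality $D(P',\hat P_t)\le2D(P',P_t)+2D(P_t,\hat P_t)$ gives the second assertion.

The same argument applied to the likelihood of the logged actions gives the third. The total failure probability is at most $3He^{\kappa-\iota}\le3\delta$.

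**Step 2: exposure is small at dataset states.** With probability at least $1-\delta$, for every segment $g$, with first step $p$, and every scenario $z$ of that segment,
$$\mathbb E_{s\sim\mu_p}R_g^z(s)\le\alpha_g. \tag{4}$$

Condition on all transitions and on the held-out states of later segments. Let $W_h^\lambda$ be the optimal penalized value at step $h$. Quitting is allowed and costs are nonnegative, so
$$0\le W_h^\lambda\le\frac{H-h+1}{H},\qquad W_p^\lambda=V^\lambda-\Lambda_g\sum_z\lambda_zR^{\lambda,z}. \tag{5}$$
Hence $\sum_z\lambda_zR^{\lambda,z}(s)\le1/\Lambda_g$ at every state. The total weight thus grows by a factor of at most $1+1/\Lambda_g$ per round. There are at most $He^\kappa\le e^\iota$ scenarios, so
$$\log w_{n+1}(z)\le\iota+n/\Lambda_g .$$

Fix $z$. Let $X_i=R^{\lambda_i,z}(x_i)$, and let $\bar X_i=\mathbb E_{\mu_p}R^{\lambda_i,z}$ be its mean given the earlier rounds. On $[0,1]$ we have $(1+x)^{-1}\le1-x/2$. The products $\prod_{i\le k}e^{\bar X_i/2}/(1+X_i)$ therefore form a supermartingale. By Markov's inequality, except with probability $e^{-\iota}$,
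$$\tfrac12\sum_i\bar X_i\le\log w_{n+1}(z)+\iota .$$
It follows that
$$\mathbb E_{\mu_p}R_g^z\le\frac2{\Lambda_g}+\frac{4\iota}n\le\frac{66C\alpha_{g+1}}{\delta^2}+\zeta\le\alpha_g .$$
A union bound over at most $H^2e^\kappa$ pairs $(g,z)$ proves (4).

Assume (3) and (4) from now on. Running $P_q$ from $\mu_q(s,a)$ produces the state distribution $\mu_{q+1}$. Applying (2) first to the kernel and then to the action distribution gives, for every scenario,
$$\mathbb E_{(s,a)\sim\mu_q}c_q^z\le2\alpha_{g+1}+4\zeta\le6\alpha_{g+1},\qquad \mathbb E_{s\sim\mu_q,\,a\sim\hat\pi_b}c_q^z\le16\alpha_{g+1}. \tag{6}$$
For scenarios with $t=q$, the first bound follows directly from (3).

**Step 3: the plans compete with every covered policy.** Fix a $C$-covered policy $\pi$, with marginals $d_h$ and expected rewards $\bar r_h$. Fix a segment and any $\lambda$, and write $W_h=W_h^\lambda$.

For $h<q$ and every action $a$,
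$$W_h(s)\ge\mathbb E_{\hat P_h}[r+W_{h+1}(s')\mid s,a]-\Lambda_gc_h^\lambda(s,a).$$
Average this over $d_h$. By (2), (3) and (5), replacing $\hat P_h$ with $P_h$ costs at most $\sqrt{2C\zeta}\le\delta$. Also $\sum_{h<q}\mathbb E_{d_h}c_h^\lambda\le C\zeta$, because each scenario is charged only once. Summing over $h$,
$$\mathbb E_{d_p}W_p\ge\sum_{h=p}^{q-1}\bar r_h+\mathbb E_{d_q}W_q-(q-p)\delta-\Lambda_gC\zeta. \tag{7}$$

To bound $W_q$ from below, we exhibit one feasible choice. Let $\rho(s)=d_q(s)/\mu_q(s)\le C$ on the support of $\mu_q$. If $\rho(s)<\delta$, quit. Otherwise choose a power of two $N(s)$ with
$$\frac{C}{\delta\rho(s)}\le N(s)\le\frac{2C}{\delta\rho(s)}\le\frac{2C}{\delta^2}.$$

*Its cost.* By Lemma 1, the resulting state-action measure is at most
$$d_q(s)N(s)\hat\pi_b(a\mid s)\le\frac{2C}{\delta}\,\mu_q(s)\hat\pi_b(a\mid s).$$
By (6), its expected cost is at most $32C\alpha_{g+1}/\delta$.

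*Its payoff.* The quitting states have $d_q$-mass at most $\delta$. Call $(s,a)$ *missed* if $\hat\pi_b(a\mid s)<\pi_b(a\mid s)/4$. At such a pair $(\sqrt{\pi_b}-\sqrt{\hat\pi_b})^2\ge\pi_b/4$. Missed pairs therefore have $\mu_q$-mass at most $8\zeta$, and $d_q$-mass at most $8C\zeta\le\delta$.

On the remaining pairs, coverage gives $\pi(a\mid s)\le(4C/\rho(s))\,\hat\pi_b(a\mid s)$. Lemma 1 bounds the loss on these pairs by $2\delta$. The expected payoff is thus at least
$$\mathbb E_{d_q}Q-4\delta\ \ge\ \bar r_q+\mathbb E_{d_{q+1}}V_{g+1}-5\delta,$$
where we again replaced $\hat P_q$ with $P_q$.

Now substitute both bounds into (7). The penalty terms total at most $\Lambda_g\cdot33C\alpha_{g+1}/\delta=\delta$. Since $V^\lambda\ge W_p^\lambda$, averaging over the $\lambda_i$ gives
$$\mathbb E_{d_p}V_g\ge\sum_{h=p}^q\bar r_h+\mathbb E_{d_{q+1}}V_{g+1}-(q-p+6)\delta. \tag{8}$$
The initial state distribution is the same for $\pi$ and $\pi_b$. Summing (8) over the segments yields
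$$\mathbb E_{\mu_1}V_1\ge J(\pi)-6H\delta .$$

**Step 4: the fitted value is reliable.** Fix the selected plans, and treat quitting as ending the episode. Rewards are nonnegative, so this can only lower the true return. Let $T_t$ be the true value function of this stopped policy.

By telescoping, its fitted return minus its true return equals
$$\sum_{t=1}^H\hat{\mathbb E}\Big[\mathbf 1\{\text{it acts at step }t\}\,\big(\mathbb E_{\hat P_t}-\mathbb E_{P_t}\big)[r+T_{t+1}(s')\mid s_t,a_t]\Big],$$
where $\hat{\mathbb E}$ refers to trajectories of the fitted model.

Now average over the selection of plans. By backward induction, the fitted return averages to $\mathbb E_{\mu_1}V_1$. Likewise, $\hat{\mathbb E}[\mathbf 1\{\text{it acts at }t\}D(P_t,\hat P_t)]$ averages to $\mathbb E_{\mu_1}R_1^{(t,P_t)}$. The pair $(t,P_t)$ is a scenario by (3), so this quantity is at most $\alpha_1$. By (2) and Jensen's inequality, the displayed sum averages to at most $H\sqrt{2\alpha_1}=H\delta$.

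Including the failure probability $4\delta$, the expected regret is at most $7H\delta+4\delta\le11H\delta$. In the original reward units this is $\varepsilon$.

**The reduced versions.** In the value-only version, the plan may follow $\pi$ at step $q$. By (6), this costs at most $6C\alpha_{g+1}$ and pays $\mathbb E_{d_q}Q$. So (8) holds, and the other steps are unchanged.

In the policy-only version, let $V_g$ and $R_g^z$ be the payoff and costs of the fixed rule. We obtain (4) by backward induction. Given (4) for $g+1$, Lemma 1 and (6) show that
$$\mathbb E_{\mu_p}R_g^z\le16\lceil C/\delta^2\rceil\alpha_{g+1}\le\alpha_g .$$
The payoff bound of Step 3 applies because $N\ge C/(\delta\rho(s))$ whenever $\rho(s)\ge\delta$. This gives (8), and Step 4 is unchanged. ∎

### A.3 A Hard Family

Theorems 2 and 3(a) share one construction. Let $G$ be the exponent to be proved.

**The case $G=1$.** Use three actions at step 1, with behavior probabilities $1/C$, $1/C$ and $1-2/C$. An unknown one of the first two pays $1$, and every other reward is zero. If $n\le C/4$, neither of the two is sampled with probability at least $1/2$. The average regret is then at least $1/4$. From now on assume $G\ge2$.

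**Construction.** Set
$$K=8HM,\qquad m=\lfloor C/K\rfloor\ge8K,\qquad U=\lceil32H^3\log C\rceil .$$
A *block* is a pair $(u,y)\in[U]\times\mathbb Z_m^K$. The unknown parameter $\theta$ consists of $G$ tables
$$\theta_g(u)=(\sigma_g(u),v_g(u))\in[K]\times\mathbb Z_m,\qquad u\in[U].$$
Block $g$ is *marked* if $y_{\sigma_g(u)}=v_g(u)$. The state is the list of blocks written so far, and is initially empty.

Choose times $1=t_1<\dots<t_G\le H$ with $t_{g+1}\ge t_g+L$. The dynamics are as follows.

- **Write.** At step $t_g$, the action has a component $a_g\in\mathbb Z_m$. A block is appended, with $u$ uniform and $y$ uniform subject to $y_{\sigma_g(u)}=v_g(u)+a_g$. The reward is $\frac12\mathbf 1\{a_g=0\}$.
- **Erase.** At step $t_g+L$, for $g<G$, the action has a component $j_g\in[K]$. Coordinate $j_g$ of block $g$ is replaced with a fresh uniform symbol.
- **Wait.** A step with neither operation has a single action and copies the state.
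- **Bonus.** Step $H$ pays an additional $\frac12$, unless all $G$ blocks of $s_{H+1}$ are marked.

Let $\mathcal P_h$ contain the step-$h$ kernels of all $\theta$. Then $\log|\mathcal P_h|\le GU\log(mK)\le33H^4\log^2C$.

The comparator $\pi_\theta$ always chooses $a_g=0$ and $j_g=\sigma_g(u)$. Under it, erased blocks are independent and uniform. The one unerased block, if present, is uniform conditional on being marked. Its state density relative to the uniform distribution is therefore at most $m$, and equals $1$ when every block has been erased. Its return is
$$J(\pi_\theta)=\tfrac{G+1}2-\tfrac12m^{-(G-1)}\ge\tfrac{G+1}2-\tfrac1{16}. \tag{9}$$

Define the *null experiment* by always including the bonus in the training rewards. Likelihoods are still computed with respect to the classes $\mathcal P_h$.

**Lemma 2.** *Suppose that, for every $\theta$, the behavior policy makes each of $s_1,\dots,s_{H+1}$ uniform. Suppose also that, in the null experiment, the law of the training input of module $t_g+L$ does not depend on $\theta_g$, for each $g<G$. If $n\le m^G/4$, then $J(\pi_\theta)-\mathbb EJ(\hat\pi)\ge3/16$ for some $\theta$.*

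*Proof.* Draw $\theta$ uniformly, train in the null experiment, and deploy for one episode. Fix $g<G$. Let $\mathcal G$ consist of:

- the seed and the training input of module $t_g+L$;
- all tables except $\theta_g$;
- the independent uniform variables used to write and erase blocks $1,\dots,g-1$.

By hypothesis, $\theta_g$ is independent of $\mathcal G$.

Let $Y=(a_1,j_1,\dots,a_{g-1},j_{g-1},a_g)$ be the actions taken through step $t_g$. They may depend on $\theta_g$, but $Y$ takes at most $(mK)^G$ values. Since the entries of $\theta_g$ are independent,
$$\sum_{k\in[U]}I(\theta_g(k);\mathcal G,Y)\le I(\theta_g;\mathcal G,Y)\le G\log(mK).$$

Let $(u,y)$ be block $g$ as written. The index $u$ is uniform and independent of $(\theta,\mathcal G,Y)$. Consider the reference law under which $\theta_g(u)$ is uniform and independent of $(\mathcal G,Y,u)$. By Pinsker's inequality, the total variation distance between this law and the true law of $(\mathcal G,Y,u,\theta_g(u))$ is at most
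$$\sqrt{\frac{G\log(mK)}{2U}}\le\frac1{8H}.$$
Generating $y$ from $(\theta_g(u),a_g)$ by the writing rule does not increase this distance.

Under the reference law, $v_g(u)$ is uniform, so $y$ is uniform given $(\mathcal G,Y,u,\sigma_g(u))$. Hence $\sigma_g(u)$ is uniform and independent of $(\mathcal G,Y,u,y)$.

All steps strictly between $t_g$ and $t_g+L$ are waiting steps. For each of the $M$ possible incoming messages, $j_g$ is therefore a function of $(\mathcal G,Y,u,y)$. A union bound over the messages under the reference law gives
$$\Pr\big(j_g=\sigma_g(u)\big)\le\frac MK+\frac1{8H}=\frac1{4H}.$$
So with probability at least $3/4$, every erasure misses its hidden coordinate.

The real and null training data can be coupled to agree unless some sample in $\mathcal D_H$ ends with all blocks marked. This has probability at most $nm^{-G}\le1/4$. After real training, every erasure therefore misses with probability at least $1/2$.

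On that event, either some $a_g\ne0$ or all blocks remain marked. In both cases the return is at most $\frac{G+1}2-\frac12$. Thus $\mathbb EJ(\hat\pi)\le\frac{G+1}2-\frac14$ on average over $\theta$. Comparing with (9) proves the lemma. ∎

Since $m\ge C/(2K)$, we have $\underline n(G)\le m^G/4$. It remains to choose the times and the behavior policy.

### A.4 Proof of Theorem 2

Let $G=\lceil H/(L+1)\rceil$ and $t_g=1+(g-1)(L+1)$. Each erasure then takes place one step before the next write. Let $\pi_b$ be uniform. A uniform $a_g$ produces a uniform block, and erasure preserves uniformity. All state marginals are therefore uniform.

At a writing step, $\pi_\theta$ has state ratio $1$ and action ratio $m$. At any other step, its state ratio is at most $m$ and its action ratio is at most $K$. Hence it is $C$-covered.

Module $t_g+L$ sees only steps $t>t_g$. At these steps, neither the state distribution, the behavior policy nor the null kernel involves $\theta_g$. The hypotheses of Lemma 2 hold even for a fully informed learner. ∎

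### A.5 Proof of Theorem 3

**Part (a).** Let $G=\lceil H/L\rceil$ and $t_g=1+(g-1)L$. Step $t_{g+1}$ now both erases block $g$ and writes block $g+1$.

At step 1, the behavior policy chooses $a_1$ uniformly. At step $t_{g+1}$, with block $g$ equal to $(u,y)$, it draws $j_g$ uniformly and sets
$$a_{g+1}=\begin{cases}y_{\sigma_g(u)}-v_g(u)&\text{if }j_g=\sigma_g(u),\\ \text{a fresh uniform symbol}&\text{otherwise.}\end{cases}$$

*Uniformity.* Suppose that the current state is uniform, and condition on $(u,j_g)$. In the first case, $a_{g+1}$ is a shift of the very coordinate that is erased. In both cases, then, $a_{g+1}$ is uniform and independent of the old blocks after erasure, and those blocks are uniform. By induction, all state marginals are uniform. Moreover, the joint law of $(a_{g+1},s')$ depends on $\theta$ only through $\theta_{g+1}$.

*Coverage.* At step 1, the ratio is $m$. At waiting steps, it is at most $m$. When $\pi_\theta$ reaches step $t_{g+1}$, block $g$ is marked. Its action $(j_g,a_{g+1})=(\sigma_g(u),0)$ then has behavior probability $1/K$. The state-action ratio is at most $mK\le C$.

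*Information.* A value-only learner sees the state distributions, which do not depend on $\theta$, and the likelihoods. In the null experiment, the likelihood function of one sample is determined by its writing action, if there is one, and its next state. Indeed:

- erasure contributes the constant $1/m$;
- writing contributes a constant times $\mathbf 1\{y_{\sigma'(u)}=v'(u)+a\}$, where $(\sigma',v')$ is the candidate table;
- at step $H$, the bonus contributes the indicator that the candidate does not mark every block of $s'$.

At any step $t>t_g$, the joint law of the writing action and the next state does not involve $\theta_g$. Lemma 2 applies.

**Part (b).** We use a separate family, with $K=8H$ and $m=\lfloor C/K\rfloor\ge8K$. The parameter $\theta$ consists of an index $\sigma_h\in[K]$ and a vector $v_h\in\mathbb Z_m^K$ for each step.

The initial state contains $H$ *menus* $y_1,\dots,y_H\in\mathbb Z_m^K$. Menu $y_h$ agrees with $v_h$ except at coordinate $\sigma_h$, which is drawn uniformly and independently in each episode.

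At step $h$, action $(a,j)\in\mathbb Z_m\times[K]$ deletes menu $h$, stores the symbol $x_h=y_{h,j}+a$, and pays $\frac12\mathbf 1\{a=0\}$. Step $H$ pays a bonus of $\frac12$ unless
$$x_h\in\{v_{h,1},\dots,v_{h,K}\}\quad\text{for every }h. \tag{10}$$
Only the last kernel is unknown, and its class has log-size at most $HK\log m\le\kappa$. The behavior policy is uniform.

The comparator plays $(0,\sigma_h)$. Under both this policy and $\pi_b$, the stored symbols are uniform, and they are independent of one another and of the remaining menus. The two policies thus have the same state marginals, and the comparator is covered with ratio $mK\le C$. Under either policy, (10) has probability at most $(K/m)^H\le1/8$. The comparator's return is at least $\frac{H+1}2-\frac1{16}$.

Draw $\theta$ uniformly and train in the null experiment, in which the bonus is always paid. The only nonconstant likelihood is $\mathcal L_H$. It is determined by the sampled strings $(x_1,\dots,x_H)$, which are uniform whatever $\theta$ is. The entire input of a policy-only learner is therefore independent of $\theta$.

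At deployment, the menus are uniform given $(\sigma_h)_h$, because the $v_h$ are uniform. The state transitions are deterministic and do not involve $\theta$. The chosen indices $j_h$ are thus independent of $(\sigma_h)_h$. With probability at least $1-H/K=7/8$, we have $j_h\ne\sigma_h$ for all $h$.

Suppose $n\le\underline n(H)$. Then $n\le\frac14(m/K)^H$, so the real and null data can be coupled to agree with probability at least $3/4$. After real training, all indices miss with probability at least $1/2$. On that event, either some action has $a\ne0$ or (10) holds. The learner's average return is then at most $\frac{H+1}2-\frac14$, and its regret is at least $3/16>\varepsilon$ for some $\theta$. ∎
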